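# A Provable Curse of Dimensionality for the Separate Model Approach to Uplift Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic way to learn a treatment rule from a randomized experiment is to fit one model per treatment and select the treatment with the highest score. Specialized uplift algorithms rest on the belief that this Separate Model Approach is inherently inferior, but the evidence concerns particular base learners. In this paper we prove that the belief is correct for all base learners, and we determine the size of the loss. Suppose there are $d\ge2$ uniform features, the responses are bounded with $\beta$-Hölder means, $0\le\beta\le1$, and the optimal rule is a single split. One greedy uplift split has regret $O(\sqrt{\log d/n})$. The minimax regret of the Separate Model Approach is $n^{-(1+\beta)/(1+2\beta+d)}$, up to factors polynomial in $d$. With $\log_2 n$ features its regret decays only as a power of $1/\log n$. Even when the treatment effect is exactly a multiple of one unknown binary feature, separate models cannot beat $n^{-1/4}$ in high dimension, and this rate is also sharp.

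## I. Introduction

Consider a retailer who has tested two discounts at random and must decide which one to offer to each future customer. Spending may depend on the customer in a complicated way, while the better discount depends on a single attribute. Learning the decision from such an experiment is the problem of **Uplift Modeling**. One would like its difficulty to reflect the complexity of the decision rather than that of spending.

The Separate Model Approach (SMA), also called the two-model approach or T-learner, trains a predictor on each treatment group and compares the predictions. Its disappointing performance [1], [2] is the standard motivation for specialized algorithms. These include the Contextual Treatment Selection (CTS) forest of Zhao, Fang and Simchi-Levi [3] and its variant UCTS [4], whose splits maximize the gain in expected response. In [4] the weakness of SMA is attributed to the fact that each learner is kept ignorant of the other treatments.

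To our knowledge this explanation has not been proved. Existing comparisons analyze specific base learners, such as least squares [5], or bound the error of SMA by the errors of its two regressions [6], [7]. Such arguments cannot exclude a better choice of learners, because the two errors may cancel. For instance, if the same linear smoother is applied to both groups, the common part of the response drops out of the bias, however rough it is. Moreover, the scores need not estimate the responses at all. They only have to be ordered correctly. On the other side, direct search over a class of rules of bounded complexity is known to have regret of order $n^{-1/2}$ [8], [9]. The question is whether any separate models can match this.

The closest earlier work is in learning theory. Goldberg [10] studied PAC classification by two learners that each see one class. Long, Servedio and Simon [11] designed a special classification problem that such learners cannot solve. The idea of treating the comparison of separately computed scores as a restriction on algorithms comes from these papers. They do not address randomized experiments, in which every learner samples the whole population, and they do not give minimax rates.

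We allow the separate learners to be arbitrary. They may share random seeds and the features of all subjects. Only the responses of the other groups are withheld. The table summarizes our results for two treatments, with $n$ subjects each, when the optimal rule is a single split.

| Setting | Best separate models | One joint split |
|---|---|---|
| Fixed $d\ge2$, no smoothness | $\asymp n^{-1/(d+1)}$ | $\lesssim n^{-1/2}$ |
| Fixed $d\ge2$, Lipschitz responses, as in [4] | $\asymp n^{-2/(d+3)}$ | $\lesssim n^{-1/2}$ |
| $d\ge\log_2n$ | $\gtrsim(\log n)^{-2}$ | $\lesssim\sqrt{\log d/n}$ |
| $\lceil\log_2 n\rceil$ binary features, effects of size $\gtrsim1/\log n$ | $\gtrsim(\log n)^{-2}$ | $\lesssim(\log n)\,e^{-cn/\log^2n}$ |
| Effect proportional to one binary feature, $d\ge\sqrt n$, $\log 2d\le n^{1/4}$ | $\asymp n^{-1/4}$ | $\lesssim\sqrt{\log d/n}$ |

The first two rates are attained by a new separate-model algorithm, which rounds local averages at all scales.

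Section II defines the algorithms. Section III illustrates the obstruction on a small example. Section IV states the results, and Section V concludes. The proofs are in Section VI.

### A. Notations

- There are $K\ge2$ treatments. For each treatment $t$ we observe $n$ identically distributed pairs $(\mathbf X_t^{(i)},Y_t^{(i)})$. All $nK$ pairs are independent. The vector of responses under treatment $t$ is $\mathbf Y_t$.
- Features are uniform on $[0,1]^d$ in every group. The expected response is $\mu_t(\mathbf x)=\mathbb E[Y\mid \mathbf X=\mathbf x,T=t]$.
- A rule $h:[0,1]^d\to\{1,\dots,K\}$ has value $v(h)=\mathbb E\,\mu_{h(\mathbf X)}(\mathbf X)$. An optimal rule is denoted by $h^*$. The *regret* of an algorithm with output $h_n$ is $v(h^*)-\mathbb E\,v(h_n)$.
- We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]^d$, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

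## II. Algorithms

### A. Separate Models

Let $W$ consist of the features of all $nK$ subjects, with their treatments, together with auxiliary randomness independent of the data.

**Definition 1.** A *separate-model algorithm* is a collection of real-valued measurable scores $F_t=F_t(\mathbf x,W,\mathbf Y_t)$, $t\in[K]$. At $\mathbf x$ it ranks the treatments by score and selects the highest ranked one. Ties are broken by a priority order that depends only on $(\mathbf x,W)$.

This covers forests, boosting, neural networks and any other learners, with any tuning inside each group and unlimited computation. The scores may depend on $n$ and on the model class. The definition excludes procedures that pass response information between groups, such as the X-learner [6] or tuning both models on an uplift metric.

### B. The Joint Splitting Criterion

Our benchmark is the first split of an unregularized CTS tree [3], [4]. For a region $\phi$, let $\hat p(\phi)$ be the fraction of all subjects in $\phi$. Let $\hat y_t(\phi)$ be the average response of group $t$ in $\phi$, or the overall average of that group if it has no subjects in $\phi$. The *CTS split* chooses $\phi=\{x_j\le\theta\}$ to maximize
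$$\hat p(\phi)\max_t\hat y_t(\phi)+\hat p(\phi^c)\max_t\hat y_t(\phi^c),$$
and assigns a maximizing treatment on each side.

### C. An Optimal Separate-Model Algorithm

A separate learner does not know where the decision boundary lies. Fine averages are needed near the boundary, but elsewhere they only add noise. Algorithm 1 rounds the fine averages so coarsely that noise alone seldom makes them differ. When they tie, the next coarser average decides. Rounding with a shared random offset is a standard device in replicable learning [12].

> **Algorithm 1: Rounded Multiscale Scores**
>
> **Input:** the training data and a smoothness parameter $\beta\in[0,1]$.
>
> **Training:**
> 1. Put $J=\lfloor(\log_2n)/(1+2\beta+d)\rfloor$. For $0\le j\le J$ put $b_j=2^{-j}$, $\sigma_j=(nb_j^d)^{-1/2}$ and $\omega_j=\sigma_j/\sqrt{b_j}$.
> 2. Draw one offset $U$, uniform on $[0,1)$, for all treatments.
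> 3. For each treatment $t$ and each dyadic cube $Q$ of side $b_j$, define
> $$A_t(Q)=\frac1{nb_j^d}\sum_{i=1}^nY_t^{(i)}\,\mathbb I\{\mathbf X_t^{(i)}\in Q\},\qquad Z_t(Q)=\Big\lfloor \frac{A_t(Q)}{\omega_j}+U\Big\rfloor .$$
>
> **Prediction:** Let $Q_J\subset\dots\subset Q_0$ be the cubes containing $\mathbf x$. Select the treatment whose string $(Z_t(Q_J),\dots,Z_t(Q_0))$ is lexicographically largest. Break ties by index.

For bounded responses the digits are bounded integers. Each string can therefore be read as one number in a large base, and Algorithm 1 satisfies Definition 1.

## III. A Simple 2D Example

This section is only an illustration and ignores sampling noise. Take two binary features, write response functions as $2\times2$ tables, and let $\mathbf x$ be the upper left cell. Suppose
$$f_0-f_1=\begin{pmatrix}1&-3\\1&-3\end{pmatrix},\qquad f_1-f_2=\begin{pmatrix}1&1\\-3&-3\end{pmatrix},\qquad\text{so}\quad f_0-f_2=\begin{pmatrix}2&-2\\-2&-6\end{pmatrix}.$$

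The experiments $(\mu_1,\mu_2)=(f_0,f_1)$ and $(\mu_1,\mu_2)=(f_2,f_1)$ both have an optimal rule with one split. The second learner sees $f_1$ in both and reports the same score. To be right at $\mathbf x$ both times, the first learner must score $f_0$ above $f_2$ at $\mathbf x$, although $f_0$ is lower in every other cell.

Thus separate models that handle each split must also resolve intersections of splits, which a joint algorithm need not do. With many features these intersections contain too few subjects. The difficulty in making this rigorous is that regret is an average over $\mathbf x$, so the chain of experiments must not single out the point at which it is aimed.

## IV. Regret Analysis

### A. Models with a Simple Optimal Rule

**Definition 2.** For $\beta\in[0,1]$ and $s\ge1$, the class $\mathcal P(d,\beta,s)$ consists of the models with the following properties.

- The responses satisfy $|Y|\le1$.
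- $|\mu_t(\mathbf x)-\mu_t(\mathbf y)|\le2|\mathbf x-\mathbf y|^\beta$ for all $t$ and all $\mathbf x\neq\mathbf y$.
- Some optimal rule is a decision tree with at most $s$ axis-parallel splits.

For $\beta=0$ the second condition is void. For $\beta=1$ we have the uniform features, bounded responses and Lipschitz means assumed in [4].

For a class $\mathcal P$, let $R^{\rm sep}_n(\mathcal P)$ be the infimum, over all separate-model algorithms, of the worst-case regret on $\mathcal P$. It should be compared with the following standard bound, which is in the spirit of [8].

**Lemma 1.** On $\mathcal P(d,0,1)$ the CTS split has regret at most $C\sqrt{\log(dK)/n}$.

*Proof.* See Appendix A.

### B. Cycles of Experiments

Scores are linearly ordered, so they cannot follow a cycle of preferences. The next lemma is a version of this fact for random scores. It also allows a statistically small jump at every step.

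Take responses in $\{-1,1\}$, so that a response function determines the distribution of a group. Let $L$ be even. Let $f_0,f_1,\dots,f_L=f_0$ and $g_1,\dots,g_L$ be response functions. Put $t_\ell=1$ for even $\ell$ and $t_\ell=2$ for odd $\ell$. For $\ell\in[L]$, define the model $P_\ell$ by
$$\mu_{t_{\ell-1}}=f_{\ell-1},\qquad \mu_{t_\ell}=g_\ell,\qquad \mu_t\equiv-1\quad(t\ge3).\tag{1}$$

**Lemma 2.** Fix a separate-model algorithm, a point $\mathbf x$ and a value of $W$. Suppose that, for every $\ell$, the conditional distributions of $\mathbf Y_{t_\ell}$ under $f_\ell$ and under $g_\ell$ are within total variation distance $1/4$. Then for some $\ell$,
$$P_\ell\{t_\ell\text{ is ranked above }t_{\ell-1}\text{ at }\mathbf x\mid W\}\ge1/8 .$$

*Proof.* See Appendix B.

### C. The Minimax Regret of Separate Models

**Theorem 1.** Let $d\ge2$, $K\ge2$, $n\ge1$, $s\ge1$ and $\beta\in[0,1]$. Put $r_n=n^{-(1+\beta)/(1+2\beta+d)}$. Then
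$$c\,d^{-2-3\beta/2}\,r_n\;\le\;R_n^{\rm sep}\big(\mathcal P(d,\beta,s)\big)\;\le\;C\,Ks\,d^{\beta/2}\,r_n .$$
The upper bound is attained by Algorithm 1.

*Proof.* See Appendices C and D.

The lower bound uses only two kinds of experiments. In the first, one treatment is better for every subject. In the second, the treatment effect is a monotone function of a single feature. No separate-model algorithm handles both kinds at a dimension-free rate.

Its proof passes from a constant function to a random function, one feature at a time. This step is inspired by Razborov's bound on submodular complexity measures [13].

### D. Many Features

The constants in Theorem 1 are polynomial in $d$, so the theorem remains informative when $d$ grows with $n$.

**Theorem 2.** Let $n\ge4$.

(a) If $d\ge\log_2n$, then $R_n^{\rm sep}(\mathcal P(d,\beta,1))\ge c(\log n)^{-2-3\beta/2}$.

(b) Let the features be $d=\lceil\log_2n\rceil$ independent fair bits. Consider the models with $|Y|\le 1$ whose optimal rule has at most one split, and in which the best treatment beats all others by at least $1/(160d)$ at every point. Every separate-model algorithm has worst-case regret at least $c/d^2$. The CTS split has regret at most $CKd\,e^{-cn/d^2}$.

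(c) If $K=2$ and $s\log(dn)\le\sqrt n$, then $R_n^{\rm sep}(\mathcal P(d,0,s))\le C(\log n)^{-1/2}$.

*Proof.* See Appendix E.

Take two treatments, $\beta=0$, and a number of features of order $\varepsilon^{-1/2}$. By part (a), separate models need $\exp(c\,\varepsilon^{-1/2})$ subjects to guarantee regret $\varepsilon$. By Lemma 1, the CTS split needs $O(\varepsilon^{-2}\log(1/\varepsilon))$.

Part (c) shows that logarithmic decay is the true behavior, up to its exponent. Its proof adapts an observation of Błasiok et al. [14]: at most model sizes, a least squares fit leaves residuals that are nearly uncorrelated with any modest extension of the model.

### E. Simple Treatment Effects

So far the optimal rule was simple, but the size of the effect could be complicated. The scenario usually offered against SMA is narrower: a simple effect on top of a complicated common response [2], [6]. Here separate models lose less, but they still lose half of the exponent.

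Let $\chi_j(\mathbf x)=\operatorname{sign}(x_j-1/2)$. Let $\mathcal Q(d)$ consist of the two-treatment models with $\mathbb E[Y^2\mid T=t]\le2$ and
$$\mu_1-\mu_2=\theta\chi_j\quad\text{for some }\theta\in\mathbb R,\ j\in[d].$$
The lower bound rests on the fact that the distribution function of a single score cannot be sensitive to many directions at once.

**Lemma 3.** Let $\mathbf Z$ be a centered Gaussian vector with covariance at most $\lambda I$. For any real random variable $F$ on the same probability space,
$$\sum_j\ \sup_{y\in\mathbb R}\big(\mathbb E[Z_j\,\mathbb I\{F\le y\}]\big)^2\le49\lambda .$$

*Proof.* See Appendix F.

**Theorem 3.** If $\log(2d)\le n^{1/4}$, then
$$c\min\{\sqrt{d/n},\,n^{-1/4}\}\le R_n^{\rm sep}(\mathcal Q(d))\le C\min\{\sqrt{d/n},\,n^{-1/4}\}.$$
A single split chosen from both groups jointly has regret at most $C\sqrt{\log(2d)/n}$ on $\mathcal Q(d)$.

*Proof.* See Appendix G.

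## V. Conclusion

The worst-case weakness of the Separate Model Approach cannot be repaired by better base learners. Keeping the responses of the groups apart creates a curse of dimensionality on problems that one uplift split solves at the parametric rate. This is a minimax statement, and separate models may still do well on a particular data set. We have not determined the exact power of $\log n$ in Theorem 2, or the rate for smoothness $\beta>1$.

## VI. Appendices

### A. Proof of Lemma 1

Let $D$ be the largest deviation from its expectation of any of the averages
$$\frac1n\sum_iY_t^{(i)}\mathbb I\{\mathbf X_t^{(i)}\in\phi\},\qquad \hat p_t(\phi)=\frac1n\sum_i\mathbb I\{\mathbf X_t^{(i)}\in\phi\},$$
over all treatments $t$ and all half-spaces $\phi=\{x_j\le\theta\}$ or $\{x_j>\theta\}$.

Thus $D$ is a maximum of $4dK$ suprema over $\theta$. After symmetrizing and sorting the subjects by feature $j$, Doob's maximal inequality shows that each supremum has mean at most $C/\sqrt n$. By the bounded differences inequality, each exceeds its mean by $z$ with probability at most $e^{-nz^2/2}$. Hence $\mathbb ED\le C\sqrt{\log(dK)/n}$.

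The first average equals $\hat p_t(\phi)\hat y_t(\phi)$. Since $|\hat y_t|\le1$ and $|\hat p-\hat p_t|\le2D$, we have
$$\Big|\hat p(\phi)\hat y_t(\phi)-\int_\phi\mu_t\Big|\le3D .$$
The CTS split therefore maximizes, over one-split rules, an estimate of $v$ with uniform error at most $6D$. So
$$v(h^*)-v(h_n)\le12D.\tag{2}$$
Taking expectations proves the lemma. ∎

### B. Proof of Lemma 2

All probabilities are conditional on $W$. Let $M_\ell$ be a median of $F_{t_\ell}$ when group $t_\ell$ has response function $f_\ell$, chosen with $M_L=M_0$.

Order the pairs $(M_\ell,\text{priority of }t_\ell)$ lexicographically. Consecutive pairs are distinct, and they cannot decrease all the way around the cycle. Hence, for some $\ell$, pair $\ell$ exceeds pair $\ell-1$.

Under $P_\ell$, the event $F_{t_{\ell-1}}\le M_{\ell-1}$ has probability at least $1/2$. The event $F_{t_\ell}\ge M_\ell$ has probability at least $1/2-1/4$. These events depend on the responses of different groups, so they are independent. When both occur, $t_\ell$ is ranked above $t_{\ell-1}$. ∎

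### C. Proof of Theorem 1: Lower Bound

It suffices to take $s=1$. Fix a separate-model algorithm with worst-case regret $\varepsilon$ on $\mathcal P(d,\beta,1)$. Define its pointwise regret
$$\operatorname{reg}(P,\mathbf x)=\mathbb E_P\big[\max_t\mu_t(\mathbf x)-\mu_{h_n(\mathbf x)}(\mathbf x)\big]\ge0 .$$
Its integral over $\mathbf x$ is at most $\varepsilon$ for every $P$ in the class. Set
$$m=\big\lceil n^{1/(1+2\beta+d)}\big\rceil,\qquad a=\frac{(d^{3/2}m)^{-\beta}}{20},\qquad N=2\big\lceil10a\sqrt{nm^{-d}}\big\rceil,\qquad \eta=\frac a{8d},\qquad\delta=\frac aN .$$
Since $a^2nm^{-d}\le m/400$, we have
$$N^2\le8+800a^2nm^{-d}\le10m.\tag{3}$$

**Step 1: Interpolation.** Put $\gamma=1/(4dm)$. For $1\le i<m$, let $\rho_i:[0,1]\to[0,1]$ equal $0$ to the left of $i/m-\gamma$, equal $1$ to the right of $i/m+\gamma$, and be linear in between. Put $\rho_0\equiv1$ and $\rho_m\equiv0$. For $\mathbf k\in[m]^d$ let
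$$\varphi_{\mathbf k}(\mathbf y)=\prod_{j=1}^d\big(\rho_{k_j-1}(y_j)-\rho_{k_j}(y_j)\big).$$
These functions are nonnegative and sum to one. Each has support of volume at most $(1+\frac1{2d})^dm^{-d}\le2m^{-d}$.

The *core* of cell $\mathbf k$ is $\prod_j[\frac{k_j-1}m+\gamma,\frac{k_j}m-\gamma]$. The cores have total volume $(1-\frac1{2d})^d\ge1/2$.

For an array $\xi:[m]^d\to[0,3a]$, put $B_\xi=\sum_{\mathbf k}\xi(\mathbf k)\varphi_{\mathbf k}$. This function takes values in $[0,3a]$, and its partial derivatives are bounded by $6adm$.

**Step 2: Random arrays.** Draw the following, independently of $W$.

- A point $\mathbf X$, uniform on the union of the cores. Its density is at most $2$. Let $\mathbf q$ be its cell.
- Given $\mathbf X$, independent uniform values in $[0,3a]$ for all cells other than $\mathbf q$.
- An independent number $u$, uniform on $[0,a]$.

For $z\in[0,3a]$, let $\Xi_z$ be the resulting array with the value $z$ at $\mathbf q$. Define
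$$\xi_z^{\,j}(\mathbf k)=\Xi_z(k_1,\dots,k_j,q_{j+1},\dots,q_d),\qquad 0\le j\le d,$$
$$\xi_z^{\,j-1/2}(\mathbf k)=\Xi_z(k_1,\dots,k_{j-1},\min(k_j,q_j),q_{j+1},\dots,q_d),\qquad 1\le j\le d.$$
The sequence $\xi_z^0,\xi_z^{1/2},\dots,\xi_z^d$ leads from the constant array $z$ to $\Xi_z$ in $2d$ moves.

The arrays $\xi_z^{j-1}$ and $\xi_z^{j-1/2}$ agree where $k_j\ge q_j$. The arrays $\xi_z^{j-1/2}$ and $\xi_z^{j}$ agree where $k_j\le q_j$. So the interpolants $B,B'$ of two consecutive arrays satisfy
$$|B(\mathbf y)-B'(\mathbf y)|\le3a\,\rho(y_j),\tag{4}$$
with $\rho=1-\rho_{q_j-1}$ in the first case and $\rho=\rho_{q_j}$ in the second. In both cases $\rho$ is monotone and $\rho(X_j)=0$.

An *exchange* from $B$ to $B'$, starting at a constant level $w$, consists of the two steps
$$f=w+B\ \longrightarrow\ f'=w-\eta+B'-3a\rho(y_j)\ \longrightarrow\ f''=w-2\eta+B' .$$
By (4), $f-f'\ge\eta$ everywhere. The difference $f'-f''=\eta-3a\rho(y_j)$ is a monotone function of one feature, and it equals $\eta$ at $\mathbf X$. Since (4) is symmetric, exchanges can be made in either direction.

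**Step 3: The cycle.** Start from the constant function $f_0=u=B_{\xi_u^0}$ and perform three stages.

1. Make $2d$ exchanges along $\xi_u^0,\dots,\xi_u^d$, with $g_\ell=f_\ell$ at every step. After these $4d$ steps the function is $-a/2+B_{\Xi_u}$.
2. Make $N$ steps with $g_\ell=f_{\ell-1}-\delta$ and $f_\ell=g_\ell+2\delta\varphi_{\mathbf q}$. After $p$ of them the function is $-a/2-p\delta+B_{\Xi_{u+2p\delta}}$. The stage ends at $-3a/2+B_{\Xi_{u+2a}}$.
3. Make $2d$ exchanges along $\xi_{u+2a}^d,\dots,\xi_{u+2a}^0$, with $g_\ell=f_\ell$. The final function is the constant $-2a+(u+2a)=f_0$.

The length $L=8d+N$ is even, so (1) defines models $P_1,\dots,P_L$.

We check that they belong to $\mathcal P(d,\beta,1)$. In each of them $f_{\ell-1}-g_\ell$ is either positive everywhere or a monotone function of one feature. All the functions $f_\ell,g_\ell$ take values in $[-5a,3a]\subset[-1/4,1/4]$, so treatments $t\ge3$ are never optimal. Hence an optimal rule has at most one split. Each function has oscillation at most $6a$ and Lipschitz constant at most $12ad^{3/2}m$. Its increment over a distance $r$ is therefore at most
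$$12a\min(1,d^{3/2}mr)\le12a(d^{3/2}mr)^\beta\le2r^\beta .$$

Under $P_\ell$, treatment $t_{\ell-1}$ beats every other treatment at $\mathbf X$ by at least $\Delta_\ell$, where $\Delta_\ell=\eta$ in stages 1 and 3, and $\Delta_\ell=\delta$ in stage 2.

**Step 4: The jumps are statistically small.** The expected number of subjects of groups 1 and 2 in the support of $\varphi_{\mathbf q}$ is at most $4nm^{-d}$. With probability at least $1/2$, their number is at most $8nm^{-d}$.

The Kullback–Leibler divergence between $\pm1$ variables with means $\alpha,\alpha'\in[-1/2,1/2]$ is at most their chi-square divergence, which is at most $\frac43(\alpha-\alpha')^2$. On the event above, Pinsker's inequality bounds the squared total variation distance of each jump in stage 2 by
$$\tfrac12\cdot\tfrac43(2\delta)^2\cdot8nm^{-d}\le\frac{64}{3\cdot400}<\frac1{16}.$$
There are no jumps in the other stages, so Lemma 2 applies at $\mathbf X$ on this event.

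If $t_\ell$ is ranked above $t_{\ell-1}$, the algorithm loses at least $\Delta_\ell$ at $\mathbf X$. The distribution of $W$ is the same in all models. Averaging over $W$ and over the construction gives
$$\frac1{16}\le\sum_{\ell=1}^L\frac{\mathbb E\operatorname{reg}(P_\ell,\mathbf X)}{\Delta_\ell}.\tag{5}$$

**Step 5: No single experiment singles out the test point.** Each $P_\ell$ is built from $\Xi_z$, where $z$ is $u$ plus a deterministic number in $[0,2a]$. The density of $z$ is thus at most three times the uniform density on $[0,3a]$. At the cost of a factor $3$ in each term of (5), we may take $z$ uniform on $[0,3a]$. Then, given $\mathbf X$, all entries of $\Xi_z$ are independent and uniform.

In stage 2, the model $P_\ell$ is a function of $\Xi_z$ alone, because it involves $f_{\ell-1}$ and $g_\ell$ but not $f_\ell$. It is therefore independent of $\mathbf X$. Including the factor $3$ and the density bound for $\mathbf X$, we get
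$$\mathbb E\operatorname{reg}(P_\ell,\mathbf X)\le6\varepsilon .$$

Now consider a step of an exchange on feature $j$. The array $\xi_z^j$, viewed as an array on $[m]^j$, has independent uniform entries given $\mathbf X$. It is therefore independent of $\mathbf X$. The arrays $\xi_z^{j-1}$ and $\xi_z^{j-1/2}$, and the ramp $\rho$, are determined by $\xi_z^j$ and $q_j$. So we can write $P_\ell=P_\ell(\xi_z^j,q_j)$, and $P_\ell(\xi,i)$ belongs to the class for every $\xi$ and $i$. Summing over the possible values of $q_j$, with $z$ uniform on the right side,
$$\mathbb E\operatorname{reg}(P_\ell,\mathbf X)\le3\sum_{i=1}^m\mathbb E\operatorname{reg}\big(P_\ell(\xi_z^j,i),\mathbf X\big)\le6m\varepsilon .$$

Substituting into (5) and using (3),
$$\frac1{16}\le8d\cdot\frac{6m\varepsilon}\eta+N\cdot\frac{6\varepsilon}\delta=\frac{(384d^2m+6N^2)\,\varepsilon}a\le\frac{444\,d^2m\,\varepsilon}a .$$
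Hence $\varepsilon\ge c\,d^{-2-3\beta/2}m^{-1-\beta}$. Finally, $m\le2n^{1/(1+2\beta+d)}$ gives $m^{-1-\beta}\ge r_n/4$. ∎

### D. Proof of Theorem 1: Upper Bound

Let $\mu_t(Q)$ be the average of $\mu_t$ over a cube $Q$ of side $b_j$. Then $A_t(Q)$ has mean $\mu_t(Q)$ and variance at most $\sigma_j^2$. Put
$$e_j=\sigma_j\sqrt{b_j}=\frac{\sigma_j^2}{\omega_j}=b_j\omega_j=n^{-1/2}2^{j(d-1)/2}.$$
The choice of $J$ gives $e_J\le r_n$ and $b_J^{1+\beta}\le4r_n$. Since $d\ge2$, the $e_j$ grow geometrically with ratio at least $\sqrt2$. Hence $\sum_{j\le J}e_j\le4r_n$.

Call a cube *mixed* if its interior meets one of the at most $s$ splitting hyperplanes of $h^*$, and *pure* otherwise. The mixed cubes of side $b_j$ have total volume at most $sb_j$. Subcubes of pure cubes are pure. The maximal pure cubes of side $b_j$ have total volume at most $2sb_j$: for $j\ge1$ their parents are mixed, and for $j=0$ the bound is trivial.

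**Points whose finest cube is pure.** On a pure cube $Q$, one treatment $t^*$ is optimal almost everywhere. Suppose the algorithm selects $t\ne t^*$ at $\mathbf x$. The pure cubes containing $\mathbf x$ supply an initial segment of the digit string, so one of the following holds.

(i) $Z_t(Q)>Z_{t^*}(Q)$ for some pure cube $Q\ni\mathbf x$.

(ii) $Z_t(Q)=Z_{t^*}(Q)$ for the maximal pure cube $Q\ni\mathbf x$.

These events depend on $\mathbf x$ only through $Q$, and $\mu_{t^*}-\mu_t\ge0$ on $Q$. Put $\Delta=\mu_{t^*}(Q)-\mu_t(Q)$. The regret from these points is at most the sum, over $t$ and over the relevant cubes, of $\operatorname{vol}(Q)\,\Delta\,\mathbb P\{\text{event}\}$.

Write $A_{t^*}(Q)-A_t(Q)=\Delta+\zeta$, so that $\mathbb E\zeta^2\le2\sigma_j^2$. Given the data, the probability of (i) over the offset $U$ is at most $(-\zeta-\Delta)_+/\omega_j$. Since $\Delta(-\zeta-\Delta)_+\le\zeta^2/4$,
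$$\Delta\,\mathbb P\{\text{(i)}\}\le\frac{\sigma_j^2}{2\omega_j}=\frac{e_j}2 .$$
Event (ii) implies $\Delta\le\omega_j+|\zeta|$, so
$$\Delta\,\mathbb P\{\text{(ii)}\}\le\omega_j+\sqrt2\sigma_j\le3\omega_j .$$
The total contribution is at most
$$K\sum_{j=0}^J\Big(\frac{e_j}2+2sb_j\cdot3\omega_j\Big)\le28Ks\,r_n .$$

**Points whose finest cube $Q$ is mixed.** The selected treatment $\hat t$ has a maximal first digit. Hence $A_{\hat t}(Q)\ge A_t(Q)-\omega_J$ for all $t$. The loss at any point of $Q$ is at most
$$\omega_J+2\max_t|A_t(Q)-\mu_t(Q)|+4(\sqrt d\,b_J)^\beta .$$
Its expectation is at most $(1+2K)\omega_J+4d^{\beta/2}b_J^\beta$. Multiplying by the volume bound $sb_J$ gives at most $s(1+2K+16d^{\beta/2})\,r_n$.

Adding the two contributions proves the bound. ∎

### E. Proof of Theorem 2

**(a)** Let $d'=\lceil\log_2n\rceil\le d$. A separate-model algorithm for $d$ features yields one for $d'$ features: append independent uniform coordinates to the training points and to the test point, and include them in $W$. Its regret equals that of the original algorithm on the model that ignores the extra features. Now apply Theorem 1 in dimension $d'$, where $r_n\ge n^{-2/d'}\ge1/4$.

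**(b)** Repeat Appendix C with $\beta=0$, $\gamma=0$ and $\rho_i(y)=\mathbb I\{y>i/m\}$. Continuity of the ramps was used only for the Hölder condition, which is now void. Here $m=2$, $a=1/20$ and $N=2$. All response functions depend only on the bits $\mathbb I\{x_j>1/2\}$.

Each difference $f_{\ell-1}-g_\ell$ is everywhere at least $\eta$, or takes only the values $\eta$ and $\eta-3a$, or equals $\delta$. Its absolute value is therefore at least $\eta=1/(160d)$. This gives the lower bound.

With binary features, a one-split rule that is not optimal errs on a set of probability at least $1/4$. It therefore loses at least $\eta/4$. By (2), the regret of the CTS split is at most $2\,\mathbb P\{12D\ge\eta/4\}$. Now $D$ is a maximum of $O(dK)$ deviations of bounded averages, and Hoeffding's inequality gives the claim.

**(c)** Identify a rule with the indicator that it selects treatment 1. Let $\Pi$ be the set of trees with at most $s$ splits and thresholds in $\{0,1/n,\dots,1\}$. Then $\log|\Pi|\le Cs\log(dn)\le C\sqrt n$, and some $\pi^*\in\Pi$ has $v(\pi^*)\ge v(h^*)-2s/n$.

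Let $\mathcal F_0=\{0\}$. Let $\mathcal F_{i+1}$ consist of the functions
$$f+\theta\,(\pi-\mathbb I\{f_1\ge f_2\}),\quad\text{clipped to }[-1,1],$$
where $f,f_1,f_2\in\mathcal F_i$, $\pi\in\Pi$, and $\theta\in[-2,2]$ is a multiple of $1/n$. These classes are nested. They satisfy $\log|\mathcal F_{i+1}|\le3\log|\mathcal F_i|+C\sqrt n$, and hence $\log|\mathcal F_i|\le C3^i\sqrt n$.

Put $M=\lceil\frac14\log_3n\rceil$, and draw a shared level $I$ uniformly from $\{0,\dots,M-1\}$. Let $\hat f_t$ be a least squares fit in $\mathcal F_I$ to group $t$, and let $h_n=\mathbb I\{\hat f_1\ge\hat f_2\}$. This is a separate-model algorithm.

Put $E_t(i)=\min_{f\in\mathcal F_i}\|f-\mu_t\|^2\in[0,1]$. Since $\log|\mathcal F_I|\le Cn^{3/4}$, Hoeffding's inequality and a union bound give
$$\mathbb E\|\hat f_t-\mu_t\|^2\le\mathbb E\,E_t(I)+Cn^{-1/8}.\tag{6}$$

Let $\psi=\pi^*-h_n$ and $\alpha_t=\langle\mu_t-\hat f_t,\psi\rangle\in[-2,2]$. Pointwise, $(\hat f_1-\hat f_2)\psi\le0$. Therefore
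$$v(\pi^*)-v(h_n)=\langle\mu_1-\mu_2,\psi\rangle\le|\alpha_1|+|\alpha_2| .$$

Choose an admissible $\theta$ within $1/n$ of $\alpha_t$. The clipped version of $\hat f_t+\theta\psi$ lies in $\mathcal F_{I+1}$, and clipping does not increase the distance to $\mu_t$. Hence
$$E_t(I+1)\le\|\hat f_t-\mu_t\|^2-2\theta\alpha_t+\theta^2\le\|\hat f_t-\mu_t\|^2-\alpha_t^2+n^{-2}.$$
Take expectations and use (6). The differences $E_t(i)-E_t(i+1)$ telescope, so
$$\mathbb E\alpha_t^2\le\frac1M+Cn^{-1/8}\le \frac C{\log n}.$$
The regret is at most $2s/n+\mathbb E|\alpha_1|+\mathbb E|\alpha_2|\le C(\log n)^{-1/2}$. ∎

### F. Proof of Lemma 3

Let $G$ be the distribution function of $F$. With an independent uniform variable $U$, put $V=G(F-)+U\,(G(F)-G(F-))$. Then $V$ is uniform on $[0,1]$, and for each $y$ the events $\{F\le y\}$ and $\{V\le G(y)\}$ agree almost surely.

Let $I$ be an interval of length $2^{-l}$. For a unit vector $\mathbf w$ we have $\mathbb E(\mathbf w\cdot\mathbf Z)^4\le3\lambda^2$. Hölder's inequality therefore gives
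$$\big|\mathbb E[\mathbf Z\,\mathbb I\{V\in I\}]\big|\le3^{1/4}\sqrt\lambda\;2^{-3l/4}.$$

We use the Rademacher–Menshov decomposition. Up to a null set, any interval $[0,p]$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-l}$, $l\ge1$. For each $j$, bound the contribution of that interval by the root of the sum of squares over all $2^l$ dyadic intervals of its length. By Minkowski's inequality, the square root of the sum in the lemma is at most
$$\sum_{l\ge1}\Big(\sum_{I\text{ dyadic of length }2^{-l}}\big|\mathbb E[\mathbf Z\,\mathbb I\{V\in I\}]\big|^2\Big)^{1/2}\le3^{1/4}\sqrt\lambda\sum_{l\ge1}2^{-l/4}\le7\sqrt\lambda .$$
∎

### G. Proof of Theorem 3

**Lower bound.** Put $k=\min(d,\lfloor\sqrt n\rfloor)$ and $\theta=\frac1{40}\sqrt{k/n}$. For $\mathbf a\in[-\theta,\theta]^k$, consider responses $\sum_{j\le k}a_j\chi_j(\mathbf X)$ plus independent standard Gaussian noise. Their second moment is at most $1+k\theta^2\le2$.

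Let $H$ be the $n\times k$ matrix with entries $\chi_j(\mathbf X_1^{(i)})$, and let $\lambda$ be the largest eigenvalue of $H^\top H$. The diagonal entries of $H^\top H$ equal $n$. The others have mean $0$ and variance $n$. Bounding the off-diagonal part by its Frobenius norm gives
$$\mathbb E\lambda\le n+k\sqrt n\le2n .$$

Fix $\mathbf x$ and $W$. Let $G_{\mathbf a}$ be the conditional distribution function of $F_1$ when group 1 has coefficients $\mathbf a$. Differentiating the Gaussian density gives
$$\frac{\partial G_{\mathbf a}(y)}{\partial a_j}=\mathbb E_{\mathbf a}[Z_j\,\mathbb I\{F_1\le y\}\mid W],\qquad \mathbf Z=H^\top(\mathbf Y_1-H\mathbf a)\sim\mathcal N(0,H^\top H).$$
Let $\nu_j(\mathbf a)$ be the supremum over $y$ of the absolute value of this derivative. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\frac1k\sum_j\nu_j(\mathbf a)\le7\sqrt{\lambda/k}\quad\text{for every }\mathbf a .$$

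Draw $\mathbf a$ uniformly from $[-\theta,\theta]^k$ and $j$ uniformly from $[k]$. Let $\mathbf a^+,\mathbf a^-,\mathbf a^0$ be $\mathbf a$ with coordinate $j$ replaced by $\theta,-\theta,0$. Put $\Gamma=\sup_y|G_{\mathbf a^+}(y)-G_{\mathbf a^-}(y)|$. Then $\Gamma\le\int_{-\theta}^\theta\nu_j\,da_j$. Averaging over $\mathbf a$, $j$ and $W$,
$$\mathbb E\Gamma\le14\theta\sqrt{2n/k}<1/2 .$$

Consider the two models in which group 2 has coefficients $\mathbf a^0$ and group 1 has $\mathbf a^+$ or $\mathbf a^-$. Their effects are $\pm\theta\chi_j$. Both belong to $\mathcal Q(d)$, and their optimal treatments are opposite at almost every $\mathbf x$.

Given $W$, the score $F_2$ is independent of $F_1$ and has the same distribution in both models. Treatment 2 is selected on $\{F_1\le F_2\}$ or on $\{F_1<F_2\}$, depending on the priority order. So its selection probabilities in the two models differ by at most $\Gamma$, and the two error probabilities sum to at least $1-\Gamma$. Each error costs $\theta$. The average regret is therefore at least $\theta/4$, which is the claimed bound.

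**Upper bounds.** Put $a_{t,j}=\langle\mu_t,\chi_j\rangle$ and $\hat a_{t,j}=\frac1n\sum_iY_t^{(i)}\chi_j(\mathbf X_t^{(i)})$. The functions $\chi_j$ are orthonormal, so $|\mathbf a_t|^2\le2$. Each $\hat a_{t,j}$ is unbiased with variance at most $2/n$. The vectors $\mathbf a_1,\mathbf a_2$ differ in at most one coordinate, by the true coefficient $\theta$, and $|\theta|\le2\sqrt2$.

Nemirovski's inequality [15] states that independent centered vectors $\mathbf V_i\in\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum_i\mathbf V_i\Big\|_\infty^2\le C\log(2d)\sum_i\mathbb E\|\mathbf V_i\|_\infty^2 .$$
Hence $D=\max_{t,j}|\hat a_{t,j}-a_{t,j}|$ satisfies $\mathbb ED^2\le C\log(2d)/n$.

The rule that selects treatment 1 where $\pm\chi_j>0$ has value $\pm(a_{1,j}-a_{2,j})/2$ plus a constant. Maximizing the estimate of this quantity over $j$ and the sign loses at most $2D$. This proves the claim about the joint split.

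For separate models, let $S(z)=\operatorname{sign}(z)(|z|-\kappa)_+$ and use the scores $F_t=\sum_jS(\hat a_{t,j})\chi_j$. Wherever the selection is wrong, $|\mu_1-\mu_2|\le|(F_1-F_2)-(\mu_1-\mu_2)|$. Therefore
$$v(h^*)-v(h_n)\le\big|S(\hat{\mathbf a}_1)-S(\hat{\mathbf a}_2)-(\mathbf a_1-\mathbf a_2)\big|\le2\kappa+\sum_{t=1}^2|S(\hat{\mathbf a}_t)-S(\mathbf a_t)| .$$
The last step uses that $\mathbf a_1$ and $\mathbf a_2$ differ in at most one coordinate. With $\kappa=0$, the regret is at most $C\sqrt{d/n}$.

Now take $\kappa=n^{-1/4}$. On the event $D\le\kappa/2$, only coordinates with $|a_{t,j}|>\kappa/2$ contribute to the last sum. There are at most $8/\kappa^2$ of them in each group. Since $S$ is 1-Lipschitz, this event contributes at most
$$2\kappa+2\sqrt{16/(\kappa^2n)}=10\,n^{-1/4}$$
to the regret. Its complement has probability at most $C\log(2d)/\sqrt n\le Cn^{-1/4}$, and the loss there is at most $|\theta|\le2\sqrt2$. Taking the better of the two values of $\kappa$ completes the proof. ∎
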